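# DOMAINS OF DEFINITION OF COMPOSITIONAL EXPRESSIONS OVER METRIC SEMIFIELDS: EQUALITY AND INCLUSION

Claude

*Autonomous unpublished manuscript*

In Malvestuto's theory, two compositional expressions are *equivalent* if they agree on all inputs for which both are defined. We ask when two expressions are defined for the same inputs, and when the second is defined whenever the first is. The inputs are non-null distribution functions over a metric semifield (for instance, probability distributions), and the variables range over arbitrary finite sets.

We answer the first question with a complete invariant that is computable in polynomial time. If the operands of every composition overlap, two expressions are defined for the same inputs exactly when a single exchange rule transforms one into the other, and then their values agree too. The second question is solvable in polynomial time if the first expression is sequential, is NP-complete if it is simple, and is NEXPTIME-complete in general. Both lower bounds hold for star-like base schemes with the centre as key, where all expressions are equivalent. Finally, both questions become undecidable if sets may be repeated, or if the inputs must be marginals of one distribution function.

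*Keywords:* compositional expression, valid database, star-like set system, chase, computational complexity

*Classification:* 05C65, 68P15, 68Q17, 68T37

## 1. INTRODUCTION

Jiroušek's composition operator $\triangleright$ [7, 8] assembles a multidimensional distribution from low-dimensional ones. It involves a division, so it is only a partial operation: $f\triangleright g$ is undefined if $f$ gives weight to a configuration of the common variables that $g$ excludes. This easily happens when sparse tables from different sources are pooled.

Malvestuto [13, 14] extended the operator to semifields and studied arbitrarily parenthesized *compositional expressions*. A collection of input functions is called a *database*, and it is *valid* for an expression if all the compositions are defined. Two expressions are *equivalent* if they have the same value on every database valid for both. A set system is *star-like with centre* $K$ if $K$ is one of its members and contains the intersection of any two distinct members.

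**Theorem 1.1.** (Malvestuto [13, Corollary 6.4]) If a set system is star-like with centre $K$, then all compositional expressions over it that begin with $K$ are equivalent.

Equivalent expressions, however, need not be interchangeable. Consider

$$AB\triangleright(AC\triangleright AD),\qquad AB\triangleright(AD\triangleright AC),\qquad (AB\triangleright AC)\triangleright AD,$$

which are equivalent by Theorem 1.1. Let $a_1,a_2,a_3$ be the sets of values of $A$ that have nonzero weight in the functions on $AB$, $AC$, $AD$. The three expressions are defined exactly when

$$a_1\subseteq a_2\subseteq a_3,\qquad a_1\subseteq a_3\subseteq a_2,\qquad a_1\subseteq a_2\cap a_3,$$

respectively. So the first may always be replaced by the third, but not by the second.

We therefore ask which rewritings preserve definedness. Write $\theta\preceq\theta'$ if every database valid for $\theta$ is valid for $\theta'$, and $\theta\approx\theta'$ if the two expressions have the same valid databases. Throughout, the semifield is metric, the input functions are non-null, and both relations are required to hold for all finite value sets of the variables. These comparisons differ from equivalence, and also from the equivalence of generated models that Kratochvíl [9] characterized for sequential expressions. To our knowledge they have not been studied. Our two main results are the following.

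> The relation $\theta\approx\theta'$ has a complete invariant that is computable in polynomial time (Theorem 3.4).

> Deciding $\theta\preceq\theta'$ is NEXPTIME-complete, even under the hypotheses of Theorem 1.1 (Theorem 5.4).

In particular, by the time hierarchy theorem, no polynomial algorithm can tell whether an expression may safely be replaced by a given equivalent one. The two subclasses singled out in [13] are easier: the problem is polynomial for sequential $\theta$ and NP-complete for simple $\theta$. We also show that, when all operands overlap, one exchange rule generates $\approx$ (Theorem 3.6). If sets may be repeated, as proposed in [13, Section 9], no effective calculus generates it (Theorem 6.1).

The closest earlier work is in database theory. Our validity conditions are non-recursive tuple-generating dependencies, for which query answering is NEXPTIME-complete [3, 11] (see also [1, Proposition 3]). Our general upper bound is an instance of that result, and we use the usual chase [2]. The known lower bound does not apply, because it allows arbitrary rules. An expression uses each relation once, cannot rename variables, and imposes only the conditions dictated by its syntax tree. Our reduction takes the recursive assembly of tilings from Dantsin and Voronkov [3]. Spending a separate variable on each equality test is a device related to Vardi's reduction to projected join dependencies [15]. NP-hardness results for join dependencies go back to [12]. Theorem 6.1 is a short deduction from a theorem of Herrmann [6].

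Section 2 translates validity into relational terms. Section 3 characterizes $\approx$. Sections 4 and 5 give the upper and lower bounds for $\preceq$, and Section 6 treats the undecidable variants. Section 7 sums up, and the Appendix proves a lemma needed in Section 3.

## 2. PRELIMINARIES

### 2.1. Relations and distribution functions

A *relation* on a set $X$ of variables is a finite set of $X$-tuples. We write $x_Y$ for the restriction of a tuple, $\pi_Y$ for projection and $\bowtie$ for the natural join. Constant tuples are written $\mathbf 0$ and $\mathbf 1$, whatever their set of variables.

Fix a *metric* semifield, that is, one in which $a+b=0$ implies $a=b=0$. The sum-product, max-product and Boolean semifields are examples. A *distribution function* $f$ on $X$ maps $X$-tuples to the semifield. Its *support* $\|f\|$ is the set of tuples where it is nonzero, and $f^{\downarrow Y}$ is its marginal on $Y$. All supports are assumed nonempty.

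Let $f$ and $g$ be distribution functions on $X$ and $Y$. By [13, Section 4], the composition

$$f\triangleright g=f\times \frac{g}{g^{\downarrow X\cap Y}}$$

is defined if and only if $\pi_{X\cap Y}\|f\|\subseteq\pi_{X\cap Y}\|g\|$. It is taken to be zero where $f$ is zero. Its marginal on $X$ is $f$, and its support is $\|f\|\bowtie\|g\|$.

### 2.2. Valid databases

A *compositional expression* is either a nonempty set of variables, or has the form $\lambda\triangleright\rho$, where no set occurs in both of the expressions $\lambda$ and $\rho$. Its *base scheme* is the system of its sets, and its *key* is its leftmost set. We abbreviate

$$\alpha_1\triangleright\cdots\triangleright\alpha_k=(\cdots(\alpha_1\triangleright\alpha_2)\cdots)\triangleright\alpha_k,\qquad
\langle\alpha_1,\dots,\alpha_k\rangle=\alpha_1\triangleright(\cdots(\alpha_{k-1}\triangleright\alpha_k)\cdots).$$

The expressions $\alpha_1\triangleright\cdots\triangleright\alpha_i$ are the *prefixes* of the former. An expression is *sequential* if it is $X_1\triangleright\cdots\triangleright X_n$ for sets $X_i$. It is *simple* if exactly one of its subexpressions is a composition of two sets. Expressions being compared always have the same base scheme.

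A database assigns a distribution function to each set $X$ of the base scheme. Let $r_X$ be its support. For a subsystem $\mathcal B$, let $V(\mathcal B)$ be the union of its sets and $J(\mathcal B)$ the join of the relations $r_X$, $X\in\mathcal B$. The join $J(\emptyset)$ consists of the empty tuple. The *constraint* $\mathcal B\to\mathcal C$ holds if every tuple of $J(\mathcal B)$ agrees on $V(\mathcal B)\cap V(\mathcal C)$ with some tuple of $J(\mathcal C)$. In these notations an expression stands for its base scheme. Structural induction gives the following.

**Fact 2.1.** A database is valid for $\theta$ if and only if $\lambda\to\rho$ holds for every subexpression $\lambda\triangleright\rho$ of $\theta$. In that case the value of $\theta$ has support $J(\theta)\ne\emptyset$.

We call these the *constraints of* $\theta$. Every nonempty relation is a support, so we may regard a database as a family of nonempty relations. In particular, $\preceq$ and $\approx$ are the same for all metric semifields and for probability distributions.

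## 3. EXPRESSIONS WITH THE SAME VALID DATABASES

The constraints of an expression usually mention superfluous sets. We remove these and split what remains into pieces, which turn out to be determined by the valid databases.

### 3.1. Ancestral systems

Let $S$ be a set of variables. Call two members of a set system adjacent if they share a variable outside $S$, and call the resulting connected components the *$S$-components*. A member contained in $S$ is an $S$-component by itself.

For $S\subseteq V(\theta)$ we define a subsystem $\mathcal A_\theta(S)$ of the base scheme. It plays the part of an ancestral set in a graphical model [10]. If $\theta$ is a set $X$, then $\mathcal A_\theta(S)$ is $\{X\}$ for $S\neq\emptyset$ and is empty for $S=\emptyset$. If $\theta=\lambda\triangleright\rho$, let

- $F=V(\lambda)\cap V(\rho)$ and $S_\rho=F\cup(S\cap V(\rho))$;
- $\mathcal N$ be the union of those $F$-components of $\mathcal A_\rho(S_\rho)$ in which a variable of $S-F$ occurs;
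- $S_\lambda=(S\cup V(\mathcal N))\cap V(\lambda)$;

and put

$$\mathcal A_\theta(S)=\mathcal A_\lambda(S_\lambda)\cup\mathcal N. \tag{1}$$

**Lemma 3.1.** Let $\mathcal A=\mathcal A_\theta(S)$.

(a) $S\subseteq V(\mathcal A)$, and a variable of $S$ occurs in every $S$-component of $\mathcal A$.

(b) If $X\in\mathcal A$ occurs in the right operand of a subexpression $\alpha\triangleright\beta$ of $\theta$, then $X\not\subseteq V(\alpha)$.

(c) In every database valid for $\theta$, one has $\pi_SJ(\mathcal A)=\pi_SJ(\theta)$.

*Proof.* BASIS. All three statements are clear if $\theta$ is a set.

INDUCTION. Let $\theta=\lambda\triangleright\rho$.

(a) The inclusion follows from $S\cap V(\lambda)\subseteq S_\lambda$ and $S-V(\lambda)\subseteq V(\mathcal N)$. For the second claim, it suffices to link each member of $\mathcal A$ to a member meeting $S$ by a chain of overlapping members, since a shortest such chain stays in one $S$-component. Members of $\mathcal N$ are so linked by definition. A member of $\mathcal A_\lambda(S_\lambda)$ is linked to one that meets $S_\lambda$, and that one meets $S$ or a member of $\mathcal N$.

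(b) No member of $\mathcal N$ is contained in $F$, which settles the subexpression $\theta$. The inductive hypothesis covers the others.

(c) Only $\subseteq$ needs proof. Let $x\in J(\mathcal A)$. By induction, some $y\in J(\lambda)$ agrees with $x$ on $S_\lambda$. By validity, some $z\in J(\rho)$ agrees with $y$ on $F$. Thus $x$ and $z$ agree on $V(\mathcal N)\cap F$.

The members of $\mathcal A_\rho(S_\rho)-\mathcal N$ meet $V(\mathcal N)$ only inside $F$. Hence the tuple equal to $x$ on $V(\mathcal N)$ and to $z$ elsewhere lies in $J(\mathcal A_\rho(S_\rho))$. By induction it agrees on $S_\rho$ with some $z'\in J(\rho)$. Then $y$ and $z'$ join to a tuple of $J(\theta)$ that agrees with $x$ on $S$. $\square$

### 3.2. Elementary constraints

Let $\lambda\triangleright\rho$ be a subexpression of $\theta$, and let $F=V(\lambda)\cap V(\rho)$. Each $F$-component $\mathcal C$ of $\mathcal A_\rho(F)$ gives an *elementary constraint*

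$$\mathcal B\to\mathcal C,\qquad\text{where } S=V(\mathcal C)\cap F \text{ and } \mathcal B=\mathcal A_\lambda(S). \tag{2}$$

By Lemma 3.1(a), $S$ and $\mathcal B$ are nonempty and $V(\mathcal B)\cap V(\mathcal C)=S$. Let $\Sigma_\theta$ be the set of all elementary constraints of $\theta$. If $\theta$ has $n$ sets, then $|\Sigma_\theta|\le n^2$. The recursion (1) visits each subexpression once, so $\Sigma_\theta$ is computable in polynomial time.

**Lemma 3.2.** A database is valid for $\theta$ if and only if it satisfies $\Sigma_\theta$.

*Proof.* By induction, it is enough to consider a database valid for $\lambda$ and $\rho$, and to show that $\lambda\to\rho$ amounts to the constraints (2). By Lemma 3.1(c), $\lambda\to\rho$ says that $\pi_FJ(\lambda)\subseteq\pi_FJ(\mathcal A_\rho(F))$. Distinct $F$-components share only variables of $F$. So this holds if and only if $\pi_SJ(\lambda)\subseteq\pi_SJ(\mathcal C)$ for each $\mathcal C$ and $S$ as in (2). Finally, $\pi_SJ(\lambda)=\pi_SJ(\mathcal B)$ by Lemma 3.1(c). $\square$

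The next lemma says that every set in an elementary constraint is needed. It is proved in the Appendix.

**Lemma 3.3.** For every $\mathcal B\to\mathcal C$ in $\Sigma_\theta$ there is a database, not valid for $\theta$, such that

(i) for each $X\in\mathcal B$, deleting a suitable tuple from $r_X$ makes it valid;

(ii) for each $X\in\mathcal C$, inserting a suitable tuple into $r_X$ makes it valid.

**Theorem 3.4.** Two compositional expressions with the same base scheme satisfy $\theta\approx\theta'$ if and only if $\Sigma_\theta=\Sigma_{\theta'}$. Hence $\approx$ is decidable in polynomial time.

*Proof.* (*If*) By Lemma 3.2.

(*Only if*) Let $\mathcal B\to\mathcal C$ belong to $\Sigma_\theta$, and take the database of Lemma 3.3. It violates some $\mathcal B'\to\mathcal C'$ in $\Sigma_{\theta'}$, and each of the changes (i) and (ii) repairs this violation. A deletion from $r_X$ can do so only if $X\in\mathcal B'$, and an insertion only if $X\in\mathcal C'$. Thus $\mathcal B\subseteq\mathcal B'$ and $\mathcal C\subseteq\mathcal C'$. By symmetry, some $\mathcal B''\to\mathcal C''$ in $\Sigma_\theta$ satisfies

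$$\mathcal B\subseteq\mathcal B'\subseteq\mathcal B'',\qquad \mathcal C\subseteq\mathcal C'\subseteq\mathcal C''.$$

Only one subexpression of $\theta$ has a given member of $\mathcal B$ in its left operand and a given member of $\mathcal C$ in its right operand. So $\mathcal C$ and $\mathcal C''$ are components of the same system, and therefore coincide. Then $\mathcal B=\mathcal B''$ by (2), and $\mathcal B\to\mathcal C$ belongs to $\Sigma_{\theta'}$. The reverse inclusion is symmetric. $\square$

**Example 3.5.** Let $\gamma=(AC\triangleright BD)\triangleright CD$. Both $A\triangleright(B\triangleright\gamma)$ and $(A\triangleright B)\triangleright\gamma$ have the elementary constraints

$$\{A\}\to\{AC\},\qquad\{B\}\to\{BD\},\qquad\{AC,BD\}\to\{CD\}.$$

So they have the same valid databases.

### 3.3. Connected expressions

By analogy with join expressions [5], call an expression *connected* if the two operands of each of its compositions share a variable. An *exchange* is the following replacement of a subexpression, familiar from [8]:

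$$(\alpha\triangleright\beta)\triangleright\gamma\ \longmapsto\ (\alpha\triangleright\gamma)\triangleright\beta,\qquad\text{provided } V(\beta)\cap V(\gamma)\subseteq V(\alpha). \tag{3}$$

**Theorem 3.6.** Two connected expressions with the same base scheme satisfy $\theta\approx\theta'$ if and only if a sequence of exchanges transforms $\theta$ into $\theta'$. In that case they are also equivalent.

*Proof.* (*If*) A database is valid for either side of (3) exactly when it is valid for $\alpha,\beta,\gamma$ and satisfies $\alpha\to\beta$ and $\alpha\to\gamma$. If $f,g,h$ are the values of $\alpha,\beta,\gamma$, both sides then have the value

$$f\times\frac{g}{g^{\downarrow V(\alpha)\cap V(\beta)}}\times\frac{h}{h^{\downarrow V(\alpha)\cap V(\gamma)}}.$$

So exchanges preserve both validity and values.

(*Only if*) In this proof, a *family* is a database in which empty relations are allowed. Take a new symbol, and add the corresponding constant tuple to every relation of a family. The join of a connected expression gains just the constant tuple. Since operands overlap, no constraint of $\theta$ or $\theta'$ changes its truth value. Hence the constraints of $\theta$ and of $\theta'$ are satisfied by the same families. We show, by induction on the number of sets, that any two expressions with this property are related by exchanges.

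Let $\theta_Y$ be the largest subexpression of $\theta$ with key $Y$. Under the constraints, $r_Y\ne\emptyset$ forces all relations of $\theta_Y$ to be nonempty. Moreover, a composition not inside $\theta_Y$ has a set outside $\theta_Y$ in its left operand. So a family that is empty outside $\theta_Y$ satisfies the constraints of $\theta$ if and only if it satisfies those of $\theta_Y$. Taking the relations $\{\mathbf 0\}$ on $\theta_Y$, we see that no other relation is forced to be nonempty. It follows that $\theta_Y$ and $\theta'_Y$ have the same base scheme and the same satisfying families.

In particular, $\theta$ and $\theta'$ have the same key $X$. Write $\theta=X\triangleright\tau_1\triangleright\cdots\triangleright\tau_k$. The $\tau_i$ are the maximal expressions $\theta_Y$ with $Y\neq X$. By induction, we may assume that $\theta'$ differs from $\theta$ only in the order of the $\tau_i$.

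Suppose that a variable $A\notin X$ first occurs in $\tau_i$ in $\theta$, but in $\tau_j$ in $\theta'$, where $j\ne i$. Put $\mathbf 0$ into every relation. Add to the relations of $\tau_j$ the projections of the tuple that is $1$ at $A$ and $0$ elsewhere. The constraints inside each $\tau_l$ hold, and every prefix of $\theta$ has join $\{\mathbf 0\}$. So this database is valid for $\theta$. In $\theta'$, the join of the prefix ending with $\tau_j$ has a tuple with $A=1$, which does not extend to $J(\theta')=\{\mathbf 0\}$. This is a contradiction, so first occurrences agree.

If the two orders differ, some neighbours $\tau_i,\tau_{i+1}$ appear in the opposite order in $\theta'$. None of their common variables can first occur in $\tau_i$, so (3) applies to them. The exchange preserves first occurrences and removes one inversion. Repeating it yields $\theta'$. $\square$

Connectedness cannot be dropped, since no exchange applies to $A\triangleright(B\triangleright\gamma)$ in Example 3.5.

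## 4. TESTING INCLUSION

Say that $\theta$ *implies* a constraint if the constraint holds in all databases valid for $\theta$. By Fact 2.1, $\theta\preceq\theta'$ if and only if $\theta$ implies each of the $n-1$ constraints of $\theta'$, where $n$ is the number of sets. Fix one of them, $\mathcal B\to\mathcal C$, and put $W=V(\mathcal B)\cap V(\mathcal C)$.

### 4.1. Sequential expressions

Let $\theta=X_1\triangleright\cdots\triangleright X_n$ and $\partial X_i=X_i\cap(X_1\cup\dots\cup X_{i-1})$. Put $U_0=\emptyset$ and

$$U_i=\begin{cases}U_{i-1}\cup X_i&\text{if } X_i\in\mathcal B\text{ and }\partial X_i\subseteq U_{i-1},\\ U_{i-1}&\text{otherwise.}\end{cases}$$

**Theorem 4.1.** The sequential expression $\theta$ implies $\mathcal B\to\mathcal C$ if and only if $W\subseteq U_n$. Hence $\theta\preceq\theta'$ is decidable in polynomial time for sequential $\theta$ and arbitrary $\theta'$.

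*Proof.* (*If*) Take a valid database and $y\in J(\mathcal B)$. We build, for $i=1,\dots,n$, a tuple in the join of the $i$th prefix that agrees with $y$ on $U_i$. In the first case of the definition, extend the current tuple by $y_{X_i}$. In the second, use any extension, which exists by validity. The final tuple lies in $J(\theta)$ and agrees with $y$ on $W$.

(*Only if*) Let $x$ be $0$ on $U_n$ and $1$ elsewhere. Let $r_X$ consist of $x_X$ and, if $X\in\mathcal B$, also of $\mathbf 0$. Note that $U_n\cap(X_1\cup\dots\cup X_{i-1})=U_{i-1}$. So if $X_i\in\mathcal B$ and $x$ vanishes on $\partial X_i$, then $x$ vanishes on $X_i$. By induction, the join of each prefix consists of the restriction of $x$ alone, and the database is valid. Now $\mathbf 0\in J(\mathcal B)$, while $J(\mathcal C)$ contains only the restriction of $x$. Therefore $W\subseteq U_n$. $\square$

### 4.2. Simple and general expressions

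We use the chase [2]. Initially $r_X=\{\mathbf 0,\mathbf 1\}$ for $X\in\mathcal B$, and $r_X=\{\mathbf 1\}$ otherwise. Let $\tau=\lambda\triangleright\rho$ be a subexpression of $\theta$, and let $F=V(\lambda)\cap V(\rho)$. A *step* at $\tau$ takes some $x\in J(\lambda)$ and forms the tuple equal to $x$ on $F$ and to the formal term $\tau(x_F)$ on $V(\rho)-F$. It inserts the projections of this tuple into the relations of $\rho$.

An insertion into a relation uses only relations to its left. So only finitely many tuples can be produced, and together they form a database valid for $\theta$.

**Lemma 4.2.** The expression $\theta$ implies $\mathcal B\to\mathcal C$ if and only if some sequence of steps produces a tuple of $J(\mathcal C)$ that vanishes on $W$.

*Proof.* (*Only if*) The completed database is valid, and $\mathbf 0\in J(\mathcal B)$.

(*If*) Take a valid database, $y\in J(\mathcal B)$ and $y'\in J(\theta)$. At a variable $A$, interpret $0$ as $y_A$ and $1$ as $y'_A$. When a step first creates $\tau(x_F)$, choose $z\in J(\rho)$ agreeing on $F$ with the interpretation of $x$, and interpret the new term at $A$ as $z_A$. By induction and validity, the choice is possible, and every produced tuple is interpreted as a tuple of the corresponding given relation. So $J(\mathcal C)$ has a tuple agreeing with $y$ on $W$. $\square$

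**Theorem 4.3.** Deciding $\theta\preceq\theta'$ is in NEXPTIME. It is in NP if $\theta$ is simple.

*Proof.* We guess the sequence of Lemma 4.2 and store terms with shared subterms. It remains to bound the number of steps. A tuple of the $i$th relation from the left is initial, or comes in one step from at most one tuple of each earlier relation. So it needs at most $2^{i-1}$ steps, and $2^n$ steps suffice in all.

A simple expression is $\tau_n$, where $\tau_1$ is a set $Z_1$ and each further $\tau_j$ is $Z_j\triangleright\tau_{j-1}$ (*left type*) or $\tau_{j-1}\triangleright Z_j$ (*right type*). Call a tuple *primary* if it is initial or is inserted by a step of left type. If $j=1$ or $\tau_j$ is of left type, all tuples of $r_{Z_j}$ are primary. A step of left type uses a single such tuple, so a primary tuple needs at most $n$ steps.

We claim that any $x\in J(\tau_j)$ in the completed database can be produced in $jn$ steps. First produce its restriction $x'\in J(\tau_{j-1})$. If $x_{Z_j}$ is primary, $n$ more steps suffice. Otherwise it is inserted by a step of right type at $\tau_j$. The outcome of that step depends only on the common variables, so the step applied to $x'$ inserts the same tuple. This proves the claim. Hence each tuple of a relation needs at most $n^2$ steps, and $n^3$ steps suffice in all. $\square$

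## 5. LOWER BOUNDS FOR STAR-LIKE SCHEMES

### 5.1. Programs

A *program* defines finite sets $D_0,\dots,D_k$, $k\geq1$, where $D_0=\{1,\dots,m\}$ and $m\ge3$. The elements of $D_t$ are the *objects of sort $t$*.

For each $t\ge1$, the program lists a nonempty set $P_t$ of *slots*, these sets being disjoint. A slot $p\in P_t$ has a sort $s(p)<t$ and a *range* $R_p$. If $s(p)=0$, the range is a listed nonempty subset of $D_0$, by default all of it. Otherwise $R_p=D_{s(p)}$. The set $D_t$ consists of all families $w=(w_p)_{p\in P_t}$, with $w_p\in R_p$, that satisfy a list of *conditions*. Each condition concerns two distinct slots $p,q\in P_t$ and has one of two forms.

(C1) $w_p\sim_a w_q$, where $s(p)=s(q)=0$ and $a\in D_0$. It means that $w_p=a$ if and only if $w_q=a$.

(C2) $(w_p)_j=w_q$, where $s(p)\geq 1$, $j\in P_{s(p)}$ and $s(j)=s(q)$.

A condition of the first form *names* $p$ and $q$. One of the second form names $p$, $q$ and $j$.

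**Lemma 5.1.** Deciding whether $D_k\ne\emptyset$ is NEXPTIME-hard. It is NP-hard for $k=1$.

*Proof.* For $a\ne b$ and $x,y\in D_0$, there is a $z$ with $x\sim_a z\sim_b y$ if and only if $(x,y)\ne(a,b)$. Indeed, $z$ must be $a$ if $x=a$, must be $b$ if $y=b$, and can be a third element if neither holds. So, with one auxiliary slot for each excluded pair, we can require $(w_p,w_q)$ to lie in any given reflexive relation on $D_0$.

Given a graph, let $D_0$ consist of the pairs (vertex, colour), with three colours. Take one slot for each vertex, ranging over its three pairs. For each edge impose the reflexive relation "equal or differently coloured". Then $D_1\ne\emptyset$ if and only if the graph is 3-colourable.

For the general case we use the following NEXPTIME-complete problem (see [3, 4]). The input is a finite set $T$ of tiles, horizontal and vertical compatibility relations, a tile $t_0$, and $n\geq1$ in unary. The question is whether the square of side $2^n$ has a compatible tiling with $t_0$ in its lower left corner.

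Number the quarters of a square $1,2$ (bottom, from the left) and $3,4$ (top). Let $D_0=T\times\{1,2,3,4\}$, and call this sort $\mathrm{Sq}_0$. Each further sort has some *main* slots, and we use two abbreviations.

- For $j\in P_{s(p)}$, the symbol $p.j$ denotes a new slot $q$ with the condition $(w_p)_j=w_q$.
- If a sort $\mathrm G$ has main slots $j_1,\dots,j_c$, then $\mathrm G(q_1,\dots,q_c)$ denotes a new slot $p$ of sort $\mathrm G$ with the conditions $(w_p)_{j_l}=w_{q_l}$, $1\le l\le c$.

The sort $\mathrm{Hor}_0$ has two main slots of sort $0$, whose entries must be equal or carry horizontally compatible tiles. The sort $\mathrm{Ver}_0$ is its vertical analogue. The sort $\mathrm{Cor}_0$ has one main slot, with range $\{(t_0,1)\}$. For $i=1,\dots,n$ we add the following sorts, in this order.

| sort | main slots | conditions |
|---|---|---|
| $\mathrm{Sq}_i$ | $1,2,3,4$ of sort $\mathrm{Sq}_{i-1}$ | $\mathrm{Hor}_{i-1}(1,2)$, $\mathrm{Hor}_{i-1}(3,4)$, $\mathrm{Ver}_{i-1}(1,3)$, $\mathrm{Ver}_{i-1}(2,4)$ |
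| $\mathrm{Hor}_i$ | $p,q$ of sort $\mathrm{Sq}_i$ | $\mathrm{Hor}_{i-1}(p.2,q.1)$, $\mathrm{Hor}_{i-1}(p.4,q.3)$ |
| $\mathrm{Ver}_i$ | $p,q$ of sort $\mathrm{Sq}_i$ | $\mathrm{Ver}_{i-1}(p.3,q.1)$, $\mathrm{Ver}_{i-1}(p.4,q.2)$ |
| $\mathrm{Cor}_i$ | $p$ of sort $\mathrm{Sq}_i$ | $\mathrm{Cor}_{i-1}(p.1)$ |

In $\mathrm{Sq}_1$, slot $j$ has range $T\times\{j\}$. So $\mathrm{Hor}_0$ and $\mathrm{Ver}_0$ are applied only to distinct elements, where they express compatibility.

Induction on $i\ge1$ now gives the following. Every object of $\mathrm{Sq}_i$ depicts a compatibly tiled square of side $2^i$, and every such square is depicted. Two objects of $\mathrm{Sq}_i$ are the main entries of an object of $\mathrm{Hor}_i$ (respectively $\mathrm{Ver}_i$) exactly when the first square fits to the left of (respectively below) the second. An object is the main entry of an object of $\mathrm{Cor}_i$ exactly when its square has $t_0$ in the corner. Thus the last sort, $\mathrm{Cor}_n$, is nonempty if and only if the tiling exists. The program has polynomial size. $\square$

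### 5.2. From programs to expressions

Given a program, add a slot $g$ of sort $k$ and put $P_{k+1}=\{g\}$. Introduce a variable $M_p$, called a *marker*, for each slot $p$, and a variable $A_e$ for each condition $e$. The markers will certify the sort of an object, and $A_e$ will test $e$. Let

$$C_0=\emptyset,\qquad C_t=\bigcup_{p\in P_t}\big(\{M_p\}\cup C_{s(p)}\big)\quad(1\le t\le k).$$

For $t\ge1$, the set $C_t$ contains the marker of some slot of sort $0$.

The base scheme consists of the following sets. Besides the variables shown, each set $X$ contains a common variable $E$ and a *private* variable $N_X$ that occurs in no other set.

| set | variables |
|---|---|
| $K$ | all $M_p$ and all $A_e$ |
| $Y_0$ | $M_p$ for $s(p)\ge1$ |
| $Y_a$ $(a\in D_0)$ | $M_p$ for $s(p)=0$ and $a\in R_p$; $A_e$ for $e$ of the form $w_p\sim_b w_q$ with $b\ne a$ |
| $O_t$ $(1\le t\le k)$ | $M_p$ for $s(p)=t$ |
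| $X_p$ ($p$ a slot) | $M_p$; the markers in $C_{s(p)}$; $A_e$ for $e$ naming $p$ |

For $1\le t\le k$, let $\sigma_t$ be a sequential expression formed by $O_t$ and the sets $X_p$, $p\in P_t$. Let $Z_1,\dots,Z_l$ list the sets of $\sigma_1,\dots,\sigma_k$, and let $\eta=\langle Y_0,\dots,Y_m\rangle$. Define

$$\theta=\langle K,Y_0,\dots,Y_m,\sigma_1,\dots,\sigma_k,X_g\rangle,\qquad
\theta'=K\triangleright(\eta\triangleright X_g)\triangleright Z_1\triangleright\cdots\triangleright Z_l. \tag{4}$$

The base scheme is star-like with centre $K$. Both expressions are connected, have key $K$ and are computable in polynomial time. For $k=1$ both are simple.

We next define relations $u_0\subseteq\dots\subseteq u_k$ on $V(\theta)$, whose tuples we call *rows*. Each row has its own *name*, a new nonzero symbol. The relation $u_0$ consists of rows $y_0,\dots,y_m$, where $y_i$ is $0$ on $Y_i$ and carries its name elsewhere. To obtain $u_t$, add to $u_{t-1}$ one row for each tuple $x$ in the join of the relations $\pi_X(u_{t-1})$, $X$ in $\sigma_t$. This row equals $x$ on $V(\sigma_t)$ and carries its name elsewhere. We say that it is *born at stage $t$*. All rows vanish at $E$.

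**Lemma 5.2.** For the expressions (4), $\theta\preceq\theta'$ if and only if some row of $u_k$ vanishes on $\{M_g\}\cup C_k$.

*Proof.* In a database valid for $\theta$, a tuple of $r_K$ or of $r_{Y_i}$ extends to all the sets on its right. Hence $\theta$ implies the constraints inside $\eta$. Since $K$ contains all shared variables, $\theta$ also implies those constraints of $\theta'$ whose left side contains $K$. So $\theta\preceq\theta'$ if and only if $\theta$ implies $\eta\to X_g$. Here $V(\eta)\cap X_g=\{E,M_g\}\cup C_k$.

(*Only if*) Consider the database

$$r_K=\pi_K\{y_0\},\quad r_{Y_i}=\pi_{Y_i}\{y_0,\dots,y_i\},\quad r_X=\pi_X(u_{t-1})\ \ (X\text{ in }\sigma_t),\quad r_{X_g}=\pi_{X_g}(u_k).$$

The sets in $\sigma_t$ may be bracketed as we please without affecting anything said so far. From now on we fix the right-nested bracketing $\sigma_t=\langle O_t,X_p\ (p\in P_t)\rangle$ in (4), in place of the sequential one. Every left operand in $\theta$ is then a single set or a whole $\sigma_t$.

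A tuple of a single relation comes from a row whose projections lie in all relations to its right. A tuple of $J(\sigma_t)$ extends to a row born at stage $t$, whose projections lie in all relations to the right of $\sigma_t$. So the database is valid for $\theta$. Since $\mathbf 0\in J(\eta)$, the constraint $\eta\to X_g$ yields the required row.

(*If*) Take a database valid for $\theta$ and $y\in J(\eta)$. Put $\rho_t=\langle\sigma_{t+1},\dots,\sigma_k,X_g\rangle$. Interpret $0$ at $A$ as $y_A$. We interpret names, variable by variable, so that every row of $u_t$, restricted to $V(\rho_t)$, becomes a tuple of $J(\rho_t)$.

For the name of $y_i$, use an extension of $y_{Y_i}$ to all the sets on the right of $Y_i$. For a row born at stage $t$ from $x$, the interpretation of $x$ lies in $J(\sigma_t)$ by induction, and we use an extension of it given by $\sigma_t\to\rho_t$. For $t=k$, the assumed row becomes a tuple of $r_{X_g}$ that agrees with $y$ on the common variables. $\square$

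**Lemma 5.3.** Some row of $u_k$ vanishes on $\{M_g\}\cup C_k$ if and only if $D_k\ne\emptyset$.

*Proof.* We attach a row $\hat w$ to each object $w$, beginning with $\hat a=y_a$ for $a\in D_0$, and prove two statements by induction on $t$.

(a) For $p\in P_t$, $1\le t\le k+1$, the rows of $u_{t-1}$ that vanish on $\{M_p\}\cup C_{s(p)}$ are exactly the rows $\hat w$ with $w\in R_p$.

(b) For $1\le t\le k$, there is a bijection $w\mapsto\hat w$ from $D_t$ onto the rows born at stage $t$ that vanish on $C_t$ and agree with $y_0$ on $O_t$. Moreover, $\hat w$ agrees with $\widehat{w_p}$ on $X_p$ for each $p\in P_t$.

*Proof of* (a). Let $s=s(p)$. If $s=0$, then $M_p$ does not occur in $\sigma_1,\dots,\sigma_{t-1}$. So only the rows $y_a$, $a\in R_p$, vanish at $M_p$.

If $s\ge1$, the only set of $\sigma_1,\dots,\sigma_{t-1}$ containing $M_p$ is $O_s$. So the rows of $u_{t-1}$ vanishing at $M_p$ are $y_0$ and the rows born at stage $s$ that agree with $y_0$ on $O_s$. The row $y_0$ does not vanish on $C_s$, which contains a marker of sort $0$. Now apply (b) for $s$.

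*Proof of* (b). By (a), a row of the stated kind arises by joining the restriction of $y_0$ to $O_t$ with the restrictions of rows $\widehat{w_p}$ to $X_p$, where $w_p\in R_p$. The private variable of $X_p$ holds the name of $\widehat{w_p}$, so the row determines $w=(w_p)$. It remains to show that these restrictions can be joined exactly when $w\in D_t$.

They all vanish at $E$ and at every marker they contain. The only other variables shared by two sets of $\sigma_t$ are the $A_e$, for the conditions $e$ that define $D_t$. Within $\sigma_t$, such an $A_e$ lies only in the two sets $X_p,X_q$ that $e$ concerns.

Case 1: $e$ is $w_p\sim_a w_q$. At $A_e$, the row $y_a$ carries its name, and $y_b$ is $0$ for $b\in D_0-\{a\}$. So $\widehat{w_p}$ and $\widehat{w_q}$ agree at $A_e$ if and only if $e$ holds.

Case 2: $e$ is $(w_p)_j=w_q$. The variable $A_e$ lies in no $Y_i$, and among the $\sigma_i$ it occurs only in $\sigma_{s(p)}$ and $\sigma_t$. Since $s(q)<s(p)<t$, the row attached to an object of sort $s(q)$ carries its name at $A_e$. Since $A_e\in X_j$, statement (b) for $s(p)$ shows that $\widehat{w_p}$ carries at $A_e$ the name of the row attached to $(w_p)_j$. Again, agreement at $A_e$ is equivalent to $e$.

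This proves (b). The lemma is (a) for $p=g$. $\square$

**Theorem 5.4.** Deciding $\theta\preceq\theta'$ is NEXPTIME-complete. It remains so for connected, equivalent expressions under either of the following restrictions:

(i) the base scheme is star-like and its centre is the key of both expressions;

(ii) every set has two variables.

For simple $\theta$ the problem is NP-complete, even if $\theta'$ is simple too and (i) holds.

*Proof.* The upper bounds are Theorem 4.3. The expressions (4), with right-nested $\sigma_t$, satisfy (i) and are equivalent by Theorem 1.1. So Lemmas 5.1–5.3 give both lower bounds under (i).

For (ii), replace each set $X$ in both expressions by the same sequential expression $\beta_X$, formed by the pairs $\{N_X,A\}$ with $A\in X-\{N_X\}$. The new expressions are connected. They are equivalent because their values are those of $\theta$ and $\theta'$ on the values of the $\beta_X$. A database is valid for one of them if and only if it is valid for every $\beta_X$ and the relations $J(\beta_X)$ form a valid database for the original expression. So $\theta\preceq\theta'$ is inherited.

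Conversely, take a database valid for $\theta$ but not for $\theta'$. Relabel the private variables so that distinct tuples of $r_X$ differ at $N_X$, which affects no constraint. The projections of $r_X$ onto the pairs are then valid for $\beta_X$ and have join $r_X$. So the counterexample is inherited as well. $\square$

## 6. REPEATED SETS AND CONSISTENT DATABASES

We consider two changes of setting. In the first, a set may occur several times in an expression, always standing for the same function. Fact 2.1 remains true. In the second, sets are distinct, but only *consistent* databases are admitted, that is, those formed by marginals of one distribution function.

An *embedded multivalued dependency* on $U$ is a pair $(P,Q)$ of subsets of $U$. It holds in a relation $u$ if $\pi_P(u)\bowtie\pi_Q(u)=\pi_{P\cup Q}(u)$. Herrmann [6] proved that it is undecidable whether every finite relation satisfying given dependencies $(P_1,Q_1),\dots,(P_k,Q_k)$ satisfies a further one, $(P_0,Q_0)$. Counterexamples can be enumerated, so the true implications are not recursively enumerable.

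**Theorem 6.1.** In each of the two settings, the relations $\preceq$ and $\approx$ are not recursively enumerable, even for connected expressions that are equivalent.

*Proof.* Add one new variable to $U$ and to all $P_i,Q_i$. This does not affect the implication, since an enlarged dependency holds exactly when the original holds for each value of the new variable. It makes all the expressions below connected. Put $\varepsilon_i=(P_i\triangleright Q_i)\triangleright U$.

*Repeated sets.* Let

$$\theta=U\triangleright(P_0\triangleright U)\triangleright(Q_0\triangleright U)\triangleright\cdots\triangleright(P_k\triangleright U)\triangleright(Q_k\triangleright U)\triangleright\varepsilon_1\triangleright\cdots\triangleright\varepsilon_k,\qquad\theta'=\theta\triangleright\varepsilon_0.$$

The value of any prefix that is defined is the input function on $U$. Let $u$ be its support. An operand $P\triangleright U$ can be appended if and only if $r_P=\pi_P(u)$. Given these equalities, $\varepsilon_i$ can be appended if and only if $(P_i,Q_i)$ holds in $u$. So each of $\theta\preceq\theta'$ and $\theta\approx\theta'$ is equivalent to the implication.

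*Consistent databases.* Start from

$$U\triangleright\varepsilon_1\triangleright\cdots\triangleright\varepsilon_k\triangleright P_0\triangleright Q_0\triangleright U\qquad\text{and}\qquad U\triangleright\varepsilon_1\triangleright\cdots\triangleright\varepsilon_k\triangleright\varepsilon_0.$$

Add a private variable to each occurrence of a set, using the same variable in corresponding positions. The sets are now distinct, and Theorem 1.1 applies. Consider the marginals of a function $f$, and let $u=\pi_U\|f\|$. Their supports are projections of $\|f\|$, and the key contains all shared variables. So all constraints hold automatically, except the outermost constraint of each $\varepsilon_i$, which says that $(P_i,Q_i)$ holds in $u$. Every nonempty $u$ arises in this way, and we conclude as before. $\square$

Consequently, once operands may be repeated, no effective proof system derives exactly the identities of $\triangleright$ as a partial operation, that is, the equations whose two sides have the same valid databases and the same values.

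## 7. CLOSING NOTE

In [13], sequential, simple and general expressions are compared by counting them. The results above compare them by the cost of reasoning about definedness.

| class of $\theta$ | $\theta\approx\theta'$ | $\theta\preceq\theta'$ |
|---|---|---|
| sequential | polynomial | polynomial |
| simple | polynomial | NP-complete |
| general | polynomial | NEXPTIME-complete |
| repeated sets (in $\theta$ and $\theta'$) | undecidable | undecidable |

The following questions are not settled here:

- the complexity of both comparisons when the value sets are fixed in advance, for instance binary;
- the case of non-metric semifields, where a marginal can vanish by cancellation and validity no longer depends on supports alone;
- whether finitely many rewriting rules generate $\approx$ for expressions with distinct sets that are not connected.

## 8. APPENDIX

We prove Lemma 3.3 by means of valid databases in which prescribed tuples are never needed to satisfy a constraint.

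Let $\theta$ be an expression, and let $u$ be a nonempty relation on a superset of $V(\theta)$. For each composition $\tau$ in $\theta$, take a new symbol $\bot_\tau$ that does not occur in $u$. These symbols are the *blanks* of $\theta$. Define the *padded database* $\mathbf p_\theta(u)$ recursively.

If $\theta$ is a set $X$, let $r_X=\pi_X(u)$. If $\theta=\lambda\triangleright\rho$ and $F=V(\lambda)\cap V(\rho)$, first take $\mathbf p_\lambda(u)$. Let $u'$ consist of the tuples on $V(\rho)$ that agree on $F$ with a tuple of $J(\lambda)$ and equal $\bot_\theta$ elsewhere. On $\rho$ take $\mathbf p_\rho(\pi_{V(\rho)}(u)\cup u')$.

By induction, $\pi_X(u)\subseteq r_X$ for every $X$. Moreover, for each subexpression $\tau=\alpha\triangleright\beta$, any tuple of $J(\alpha)$ extended by $\bot_\tau$ lies in $J(\tau)$. By Lemma 3.1(b), the projection of this extension onto a member of $\mathcal A_\theta(S)$ occurring in $\beta$ contains a blank. This gives the following.

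**Fact 8.1.** The database $\mathbf p_\theta(u)$ satisfies the constraints of $\theta$. It still does so after any tuples of $\pi_X(u)$ are deleted from relations $r_X$ with $X\in\mathcal A_\theta(S)$.

**Lemma 8.2.** Let $\mathcal C$ be an $S$-component of $\mathcal A_\theta(S)$, and let $x\in J(\mathcal C)$ in $\mathbf p_\theta(u)$. If $x$ has no blank of $\theta$ at a variable of $S$, then $x_X\in\pi_X(u)$ for all $X\in\mathcal C$.

*Proof.* BASIS. The statement is trivial if $\theta$ is a set.

INDUCTION. Let $\theta=\lambda\triangleright\rho$, with the notation of (1). Put $\mathcal C_\rho=\mathcal C\cap\mathcal N$ and $\mathcal C_\lambda=\mathcal C-\mathcal N$. Then $\mathcal C_\rho$ is a union of $S_\rho$-components of $\mathcal A_\rho(S_\rho)$, and $\mathcal C_\lambda$ is a union of $S_\lambda$-components of $\mathcal A_\lambda(S_\lambda)$. By Lemma 3.1(a), each variable of $V(\mathcal N)\cap F$ occurs in $\mathcal A_\lambda(S_\lambda)$. Therefore:

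$(*)$ a variable of $(V(\mathcal N)\cap F)-S$ that occurs in $\mathcal C$ occurs in both $\mathcal C_\rho$ and $\mathcal C_\lambda$.

By $(*)$, a variable of $S_\rho$ occurring in $\mathcal C_\rho$ lies in $S$ or occurs in $\mathcal C_\lambda$. The relations of $\lambda$ contain no blank of $\rho$, so $x$ has no blank of $\rho$ at such a variable. By induction, for each $X\in\mathcal C_\rho$, the tuple $x_X$ lies in $\pi_X(u)$ or in $\pi_X(u')$. In the first case it does not contain $\bot_\theta$. In the second it equals $\bot_\theta$ throughout $X-F$.

Suppose that the second case occurs for $X$. In the $F$-component of $X$, take a shortest chain from $X$ to a set meeting $S-F$, where consecutive sets share a variable outside $F$. By minimality these shared variables are outside $S$, so the chain lies in $\mathcal C_\rho$. The second case propagates along the chain and puts $\bot_\theta$ at a variable of $S$, a contradiction. Thus $x_X\in\pi_X(u)$ for all $X\in\mathcal C_\rho$.

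By $(*)$ again, a variable of $S_\lambda$ occurring in $\mathcal C_\lambda$ lies in $S$ or occurs in $\mathcal C_\rho$. So it carries no blank, and the inductive hypothesis for $\lambda$ completes the proof. $\square$

*Proof of Lemma 3.3.* Let $\mathcal B\to\mathcal C$ come from the subexpression $\tau=\lambda\triangleright\rho$, with $F$ and $S\ne\emptyset$ as in (2). On $\lambda$ take $\mathbf p_\lambda(\{\mathbf 0,\mathbf 1\})$.

Choose new symbols $c_A$ for $A\in S$ and $c_X$ for $X\in\mathcal C$. For $x\in J(\lambda)$, let $(x,c)$ be the tuple on $V(\rho)$ equal to $x$ on $F$ and to $c$ elsewhere. Put

$$u=\{\mathbf 1\}\ \cup\ \{(x,c_A):x\in J(\lambda),\ A\in S,\ x_A\ne0\}\ \cup\ \{(x,c_X):x\in J(\lambda),\ X\in\mathcal C\}.$$

On $\rho$ take $\mathbf p_\rho(u)$, and for each $X\in\mathcal C$ delete the tuple $t_X=(\mathbf 0,c_X)_X$ from $r_X$. Give each set to the left of $\tau$ the relation $\{\mathbf 1\}$. Give each set to the right of $\tau$ the relation of all tuples over the symbols used.

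The changes for (i) and (ii) will be to delete $\mathbf 0$ from $r_X$ for one $X\in\mathcal B$, or to restore one $t_X$. Before and after such a change, every relation contains $\mathbf 1$, and all constraints of $\theta$ other than $\lambda\to\rho$ hold. Inside $\lambda$ and $\rho$ this is Fact 8.1. Any other composition has its left operand wholly to the left of $\tau$ or its right operand wholly to the right of $\tau$, and then its constraint is immediate.

We claim that $x\in J(\lambda)$ extends to $J(\tau)$ if and only if $x_S\ne\mathbf 0$. Note first that either $\mathcal C=\{S\}$, or every member of $\mathcal C$ has a variable outside $F$. If $x_A\ne0$ for some $A\in S$, then in both cases no projection of $(x,c_A)$ has been deleted, so $x$ extends.

Conversely, suppose that $z\in J(\mathcal C)$ and $z_S=\mathbf 0$. If $\mathcal C=\{S\}$, then $z$ is the deleted tuple $t_S$, which is impossible. Otherwise, Lemma 8.2, applied to $\rho$ and $F$, gives $z_X\in\pi_X(u)$ for all $X\in\mathcal C$. The tuples of $u$ are constant outside $F$, and $\mathcal C$ is an $F$-component. So $z$ has a constant value $c$ outside $F$. If $c=1$, then $z=\mathbf 1$. If $c=c_A$, then $z_A\ne0$. If $c=c_X$, then $z_X=t_X$. Each case is impossible, and the claim follows.

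Since $\mathbf 0\in J(\lambda)$, the database is not valid. Restoring $t_X$ puts $(x,c_X)$ into $J(\rho)$ for every $x\in J(\lambda)$, which proves (ii).

For (i), let $x\in J(\lambda)$ with $x_S=\mathbf 0$. By Lemma 8.2, applied to $\lambda$ and $S$, the tuple $x$ is constantly $0$ or constantly $1$ on each member of $\mathcal B$, and hence on each $S$-component of $\mathcal B$. By Lemma 3.1(a), it vanishes on $V(\mathcal B)$. So deleting $\mathbf 0$ from any one $r_X$, $X\in\mathcal B$, removes from $J(\lambda)$ all the tuples that do not extend. $\square$
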